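# A Short Proof of the Luo–Zhang Rounding Bound for Quartic Optimization With Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Luo and Zhang on maximizing a homogeneous quartic polynomial under $m$ constraints $x^{\mathrm T}A_ix\le 1$, where the $A_i$ are positive semidefinite with positive definite sum. The theorem states that Gaussian rounding turns an $\alpha$-factor approximate solution of their semidefinite relaxation into a feasible point with approximation ratio $3\alpha/(4\ln^2(2m/\theta))$, with probability at least $\theta/2$, where $\theta=1.14\times10^{-7}$. We obtain the same ratio with probability above $9.7\times10^{-4}$. The proof needs neither a fourth moment estimate for the objective nor hypercontractivity. Instead, we restrict the objective to a random circle and factor the resulting polynomial in one variable.

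## 1 Introduction

This paper concerns the quartic maximization problem

$$
\boxed{\begin{array}{ll}\text{maximize}& f(x)=\displaystyle\sum_{1\le i,j,k,\ell\le n}a_{ijk\ell}\,x_ix_jx_kx_\ell\\ \text{subject to}& x^{\mathrm T}A_ix\le1,\quad i=1,\dots,m.\end{array}}\tag{1.1}
$$

We assume that the $n\times n$ matrices $A_i$ are positive semidefinite and that $\sum_iA_i\succ0$. The optimal value $f_{\max}$ is then attained, and it is nonnegative because $x=0$ is feasible.

Luo and Zhang [9] relaxed (1.1) to a quadratic semidefinite program (SDP) in an $n\times n$ matrix. Their main result [9, Theorem 4.1] says that an approximate solution of this SDP can be rounded to a solution of (1.1), at the cost of a factor $O(\ln^2(2m))$. The difficult step is to show that, for a centered Gaussian vector $x$, the variable $h=f(x)-\mathrm E[f(x)]$ is nonnegative with probability at least a universal constant.

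The earlier proofs of this step that we know first establish $\mathrm E[h^4]\le C(\mathrm E[h^2])^2$ and then convert it into a probability bound. In [9], the moment inequality is approached by expanding $f$ into five types of monomials. It also follows from hypercontractivity, as noted in [9, Section 6], and this gives the shortest arguments known to us. One uses Bonami's inequality on the discrete cube, proved by induction on the dimension, followed by the central limit theorem [2, 11]. Others expand $h$ in Hermite polynomials and then either count pairings [8] or integrate by parts and induct on the degree (see [7, Section 4.2] for a recent account).

Our goal is to remove the fourth moment altogether. Let $y$ be an independent copy of $x$. On the circle $x\cos t+y\sin t$, the centered objective is essentially a polynomial of degree four in $e^{2\mathrm it}$. Factoring it shows that its square at $t=0$ is at most $256$ times the average absolute product of its values at two points a quarter turn apart. Two such points are independent. Taking expectations therefore gives $\mathrm E[h^2]\le256(\mathrm E|h|)^2$, and Cauchy–Schwarz gives $\mathrm{Prob}\{h\ge0\}\ge1/1024$. There is no orthogonal expansion, no induction and no passage to a limit.

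The ingredients have a history. The relaxation, the rounding and the final union bound are those of [9]. Rotating a pair of Gaussian vectors is a device of Fernique [6] and of Maurey and Pisier [12]. The closest work in method is that of Eskenazis and Ivanisvili [5, Theorem 9], who use the same circle and the same independence to prove gradient bounds for Gaussian polynomials. Our one-variable lemma belongs to the classical estimates for products of polynomials due to Mahler [10], Duncan [4] and Arestov [1]; see [3, Section 4]. The comparison of the first two moments of $h$ is well known with other constants [8, Theorem 5.10], and so is the step from it to a probability bound [11, Chapter 9]. Our contribution is the derivation of this comparison from the quarter turn, which we have not found in the literature, and the resulting proof of the rounding theorem.

## 2 Preliminaries

### 2.1 The quadratic SDP relaxation

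The relaxation of (1.1) introduced in [9] is

$$
\boxed{\begin{array}{ll}\text{maximize}& g(X)=\dfrac13\displaystyle\sum_{1\le i,j,k,\ell\le n}a_{ijk\ell}\,(X_{ij}X_{k\ell}+X_{ik}X_{j\ell}+X_{i\ell}X_{jk})\\ \text{subject to}& \mathrm{tr}(A_iX)\le1,\quad i=1,\dots,m,\qquad X\succeq0.\end{array}}\tag{2.1}
$$

Since $g(vv^{\mathrm T})=f(v)$, its optimal value satisfies $g_{\max}\ge f_{\max}$. For $\alpha>0$, a feasible $\hat X$ is an **$\alpha$-factor approximate solution** if $g(\hat X)\ge\alpha g_{\max}$.

If $x\sim N(0,X)$, then $\mathrm E[(u^{\mathrm T}x)^4]=3(u^{\mathrm T}Xu)^2$ for every vector $u$. Comparing coefficients gives the familiar identity $\mathrm E[x_ix_jx_kx_\ell]=X_{ij}X_{k\ell}+X_{ik}X_{j\ell}+X_{i\ell}X_{jk}$, so that

$$
\mathrm E[f(x)]=3g(X).\tag{2.2}
$$

Covariance matrices may be singular throughout.

### 2.2 Gaussian rounding

Given $\hat X$, draw $x\sim N(0,\hat X)$ and set

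$$
\hat x=\frac{x}{\sqrt{\max_i x^{\mathrm T}A_ix}},\qquad\text{with }\hat x=0\text{ if }x=0.\tag{2.3}
$$

The point $\hat x$ is always feasible for (1.1). The square root is missing from the statement of [9, Theorem 4.1]. This is a misprint: the proof there uses (2.3), and without the root $\hat x$ can be infeasible even for $n=m=1$.

## 3 The Approximation Ratio

The following theorem contains [9, Theorem 4.1].

**Theorem 3.1** *Let $\hat X$ be an $\alpha$-factor approximate solution of (2.1), and let $\hat x$ be given by (2.3). Then $\hat x$ is feasible for (1.1), and for every $L\ge1$,*

$$
\mathrm{Prob}\left\{f_{\max}\ge f(\hat x)\ge\frac{3\alpha}{4L^2}\,f_{\max}\right\}\ge\frac1{1024}-m\,e^{1-L}.
$$

*In particular, for $\theta=1.14\times10^{-7}$ and $L=\ln(2m/\theta)$, this probability exceeds $9.7\times10^{-4}$, and hence exceeds $\theta/2$.*

We need one estimate for the constraints and one for the objective. We state both, deduce the theorem, and then prove them.

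**Lemma 3.1** *Let $A,X\succeq0$ with $\mathrm{tr}(AX)\le1$, and let $x\sim N(0,X)$. Then $\mathrm{Prob}\{x^{\mathrm T}Ax>2L\}\le e^{1-L}$ for every $L\ge1$.*

**Proposition 3.1** *Let $f$ be a real homogeneous polynomial of degree $2d$, and let $x$ be a centered Gaussian vector. Then*

$$
\mathrm{Prob}\{f(x)\ge\mathrm E[f(x)]\}\ge\frac1{4\cdot16^{d}}.
$$

*For quartic $f$, the bound is $1/1024$.*

**Proof of Theorem 3.1.** Feasibility of $\hat x$ gives $f(\hat x)\le f_{\max}$. By (2.2), $\mathrm E[f(x)]=3g(\hat X)\ge3\alpha f_{\max}\ge0$. By Proposition 3.1, Lemma 3.1 and the union bound, the event

$$
f(x)\ge3\alpha f_{\max}\qquad\text{and}\qquad\max_ix^{\mathrm T}A_ix\le2L
$$

has probability at least $1/1024-me^{1-L}$. On this event $f(x)\ge0$, so homogeneity gives

$$
f(\hat x)\ge\frac{f(x)}{(2L)^2}\ge\frac{3\alpha}{4L^2}\,f_{\max}.
$$

For $L=\ln(2m/\theta)$, we have $me^{1-L}=e\theta/2<2\times10^{-7}$, while $1/1024>9.76\times10^{-4}$. **Q.E.D.**

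**Proof of Lemma 3.1.** Diagonalizing $X^{1/2}AX^{1/2}$ shows that $x^{\mathrm T}Ax$ is distributed as $S=\sum_j\lambda_j\xi_j^2$. Here $\xi_1,\xi_2,\dots$ are independent standard normal variables, $\lambda_j\ge0$, and $\sum_j\lambda_j\le1$. Put $u=2L-2\ge0$ and write $s_+=\max\{s,0\}$. Then $(S-u)_+\le\sum_j\lambda_j(\xi_j^2-u)_+$, so Markov's inequality gives

$$
2\,\mathrm{Prob}\{S>2L\}\le\mathrm E(S-u)_+\le\mathrm E(\xi_1^2-u)_+\le\mathrm E(\xi_1^2+\xi_2^2-u)_+=2e^{-u/2}=2e^{1-L}.
$$

The last expectation is evaluated using the fact that $\xi_1^2+\xi_2^2$ is exponential with mean $2$. **Q.E.D.**

Proposition 3.1 rests on an inequality in one complex variable.

**Lemma 3.2** *Every complex polynomial $P$ of degree at most $2d$ satisfies*

$$
|P(1)|^2\le\frac{16^d}{\pi}\int_0^\pi\big|P(e^{2\mathrm it})\,P(-e^{2\mathrm it})\big|\,dt.
$$

**Proof.** Write $P(w)$ as a constant times at most $2d$ factors $a+bw$. Both sides of the inequality depend only on the values of $|P|$ on the unit circle, where $|a+bw|=|\bar b+\bar aw|$. We may therefore assume that $|a|\ge|b|$ in every factor. Then $|a+b|\le2|a|$, and so $|P(1)|\le4^d|P(0)|$. Finally, $P(0)^2$ is the constant term of the polynomial $P(w)P(-w)$, so it equals the average of that polynomial over the unit circle. **Q.E.D.**

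**Proof of Proposition 3.1.** Let $h(v)=f(v)-\mathrm E[f(x)]$ for $v\in\mathbb R^n$. Take an independent copy $y$ of $x$, and put $x_t=x\cos t+y\sin t$.

Fix $x$ and $y$. Each coordinate of $x_t$ is a linear combination of $e^{\mathrm it}$ and $e^{-\mathrm it}$, and $f$ is homogeneous of degree $2d$. Hence $h(x_t)=\sum_{k=-d}^dc_ke^{2\mathrm ikt}$ for some complex numbers $c_k$. The polynomial $P(w)=\sum_{k=-d}^dc_kw^{k+d}$ satisfies

$$
|P(e^{2\mathrm it})|=|h(x_t)|,\qquad|P(-e^{2\mathrm it})|=|h(x_{t+\pi/2})|.
$$

Lemma 3.2 thus yields

$$
h(x)^2\le\frac{16^d}{\pi}\int_0^\pi|h(x_t)|\,|h(x_{t+\pi/2})|\,dt.\tag{3.1}
$$

Now fix $t$. The vectors $x_t$ and $x_{t+\pi/2}=-x\sin t+y\cos t$ are jointly Gaussian and uncorrelated, and each has the covariance of $x$. They are therefore independent copies of $x$. Taking expectations in (3.1) gives

$$
\mathrm E[h(x)^2]\le16^d\,(\mathrm E|h(x)|)^2.\tag{3.2}
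$$

Let $p=\mathrm{Prob}\{h(x)\ge0\}$. Since $\mathrm E[h(x)]=0$, Cauchy–Schwarz and (3.2) give

$$
(\mathrm E|h(x)|)^2=4\big(\mathrm E[h(x)\mathbf 1_{\{h(x)\ge0\}}]\big)^2\le4p\,\mathrm E[h(x)^2]\le4\cdot16^d\,p\,(\mathrm E|h(x)|)^2.
$$

If $\mathrm E|h(x)|=0$, then $p=1$. Otherwise, dividing gives $p\ge1/(4\cdot16^d)$. **Q.E.D.**

This completes the proof of Theorem 3.1.

Lemma 3.1 is a routine convexity bound, and sharper ones are known [13]. Its form matters here, however. The Chernoff estimate used in [9] bounds the probability that some constraint exceeds $2L$ by $m\sqrt{2eL}\,e^{-L}$. At $L=\ln(2m/\theta)$ this equals $\sqrt{2eL}\,\theta/2$, rather than the $\theta/2$ required there. Lemma 3.1 removes the factor $\sqrt L$, which is what makes the stated ratio valid for every $m$.

## 4 Extensions and Discussions

Nothing in this section is needed for Theorem 3.1.

### 4.1 Higher degrees

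Let the objective of (1.1) be homogeneous of degree $2d$. In (2.1), take $g(X)=\mathrm E[f(x)]/(2d-1)!!$ with $x\sim N(0,X)$. Again $g(vv^{\mathrm T})=f(v)$, so $g_{\max}\ge f_{\max}$. For an $\alpha$-factor approximate solution and any $L\ge1$, the proof of Theorem 3.1, with $(2L)^d$ in place of $(2L)^2$, gives

$$
\mathrm{Prob}\left\{f(\hat x)\ge\frac{(2d-1)!!\,\alpha}{(2L)^d}\,f_{\max}\right\}\ge\frac1{4\cdot16^d}-m\,e^{1-L}.
$$

For $L=1+\ln(8\cdot16^dm)$, the right side is $1/(8\cdot16^d)$. This recovers [9, Theorem 6.1] with explicit constants.

### 4.2 Minimization

Luo and Zhang also consider minimizing a quartic $f$ subject to $x^{\mathrm T}A_ix\ge1$. The relaxation minimizes $g(X)$ subject to $\mathrm{tr}(A_iX)\ge1$ and $X\succeq0$. Denote the two optimal values by $f_{\min}\ge g_{\min}$. Their companion result [9, Theorem 4.2], stated without a detailed proof, gives a ratio of order $\alpha m^2$ for fixed $n$. The correct order for this rounding is $\alpha m^4$, as the next theorem and example show.

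**Theorem 4.1** *Suppose that $g_{\min}\ge0$, and that $\hat X$ is feasible for the minimization relaxation with $g(\hat X)\le\alpha g_{\min}$, where $\alpha\ge1$. Let $x\sim N(0,\hat X)$ and $\hat x=x/\sqrt{\min_ix^{\mathrm T}A_ix}$. Then $\hat x$ is almost surely feasible, and with probability at least $1/4$,*

$$
f_{\min}\le f(\hat x)\le6\,(8m)^4\alpha\,f_{\min}.
$$

**Proof.** As before, $x^{\mathrm T}A_ix$ is distributed as $S=\sum_j\lambda_j\xi_j^2$, now with $\sum_j\lambda_j\ge1$. We claim that $\mathrm{Prob}\{S<\gamma\}\le2\sqrt\gamma$ for $\gamma>0$. Scaling $S$ down, we may assume that $\sum_j\lambda_j=1$. Markov's inequality and convexity then give

$$
\gamma\,\mathrm{Prob}\{S<\gamma\}\le\mathrm E(2\gamma-\xi_1^2)_+\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}(2\gamma-s^2)_+\,ds=\frac{8\gamma^{3/2}}{3\sqrt\pi}<2\gamma^{3/2}.
$$

In particular, $\hat x$ is almost surely defined and feasible. Hence $f(\hat x)\ge f_{\min}\ge0$ and $f(x)\ge0$ almost surely.

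Since $\mathrm E[f(x)]\le3\alpha f_{\min}$, Markov's inequality gives $f(x)\le6\alpha f_{\min}$ with probability at least $1/2$. By the claim, $\min_ix^{\mathrm T}A_ix\ge(8m)^{-2}$ with probability at least $3/4$. When both events occur, the stated bound holds. **Q.E.D.**

**Example.** Let $n=3$, $m\ge2$ and $f(x)=\|x\|^4$. Take $A_i=v_iv_i^{\mathrm T}+e_3e_3^{\mathrm T}$, where $v_i=(\cos(i\pi/m),\sin(i\pi/m),0)^{\mathrm T}$ and $e_3=(0,0,1)^{\mathrm T}$. Here $g(X)=\big((\mathrm{tr}\,X)^2+2\,\mathrm{tr}(X^2)\big)/3$. Since $A_i\preceq I$ and $e_3$ is feasible, we have $f_{\min}=1$ and $g_{\min}\ge1/3$.

The matrix $\hat X=\mathrm{diag}(1,1,0)$ is feasible with $g(\hat X)=8/3$, so $\alpha=8$ is admissible. Every sample $x$ lies in the plane of the $v_i$, and so $|v_i^{\mathrm T}x|\le\pi\|x\|/(2m)$ for some $i$. Thus $f(\hat x)\ge(2m/\pi)^4f_{\min}$ almost surely. For large $m$, this exceeds the bound $96m^2\theta^{-2}f_{\min}$ stated in [9, Theorem 4.2].
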